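# A short verification of bang-bang boundary controls with one switching point for the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terminal tracking problems for the one-dimensional heat equation with box constraints on the boundary control are considered. The main theorem of Dhamo and Tröltzsch, which locates a switching point under sign and monotonicity assumptions on the adjoint state, is proved without derivatives or the implicit function theorem. Short proofs are also given for its two applications to the target $(1-x^2)/2$: Neumann control with final time $1$, and Robin control with final time $1.58$, both with unit coefficients and control bound $1$. In each case, the optimal control is unique and switches exactly once. In the Robin example, a weighted boundary trace of the adjoint state is concave, so that three point estimates determine its sign on the whole time interval.

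**AMS Subject Classification.** 49K20, 49K30, 49N10

**Keywords.** heat equation, boundary control, bang-bang control, switching point, exponential sum

## 1 Introduction

We study the optimal control problem

$$\min\ J(y,u):=\frac12\int_0^1\big(y(x,T)-y_d(x)\big)^2\,dx \tag{1.1}$$

governed by

$$\begin{aligned}
y_t&=y_{xx} &&\text{in }(0,1)\times(0,T],\\
y_x(0,t)&=0,\qquad y_x(1,t)+\alpha y(1,t)=\beta u(t) &&\text{in }(0,T],\\
y(x,0)&=0 &&\text{in }(0,1),
\end{aligned} \tag{1.2}$$

under the constraint

$$|u(t)|\le 1\quad\text{a.e. in }(0,T). \tag{1.3}$$

The data are $T>0$, $\alpha\ge0$, $\beta>0$ and $y_d\in L^2(0,1)$. The boundary control is of Neumann type for $\alpha=0$ and of Robin type for $\alpha>0$.

If the optimal value is positive, then the optimal control is bang-bang, and its switching points can accumulate only at $T$; see [7, Section 3.2.4] and the references in [9]. This principle does not bound their number. For Neumann control, Christof [2] constructed a target with infinitely many switching points, building on the construction of finitely many prescribed ones in [8]. For a given target, the number has to be established by a separate argument.

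Dhamo and Tröltzsch [3] developed such an argument. Their main theorem [3, Theorem 3.1] gives conditions under which the switching point of a control can be made to agree with a root of its own adjoint state. They applied it to the target $(1-x^2)/2$ of Schittkowski [6] and proved, for one Neumann and one Robin example, that there is exactly one switching point [3, Theorems 3.2 and 3.4]. We know of no other proofs of these results.

We prove all three theorems, with the same numbering and the same enclosures of the switching points. Two observations shorten the work.

First, the proof of the main theorem in [3] differentiates a curve of roots by the implicit function theorem and then finds a fixed point of this curve. We instead set the time equal to the switching point. The fixed point is then the zero of an increasing function of one variable, and no regularity of the curve is needed.

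Second, most of the effort in [3] goes into the Robin example, where the adjoint state is not monotone. There, three Fourier modes are evaluated, remainders are bounded for the series and its time derivative, and six time intervals are discussed separately. We use that only one coefficient of the series is positive. Division by the corresponding exponential gives a concave function, and the time interval need not be subdivided. Some arithmetic remains, but it concerns two modes only and is collected in Table 1.

Removing one exponential in this way is a classical device, which goes back to Laguerre's treatment of Descartes' rule of signs [5]. Exponential sums with one exceptional sign, and their connection with convexity, also appear in [1, 4]. The Fourier formulas and the trial intervals below are those of [3]. We derive the formulas again and assume no result of that paper.

## 2 Known facts on the control problem

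Let $(v_n)_{n\ge1}$ be the orthonormal basis of $L^2(0,1)$ given by

$$-v_n''=\lambda_nv_n,\qquad v_n'(0)=0,\qquad v_n'(1)+\alpha v_n(1)=0.$$

Here $\lambda_n=\mu_n^2$, and $v_n$ is the normalization of $\cos(\mu_nx)$, so that $|v_n|\le\sqrt2$. For $\alpha=0$ we have $\mu_n=(n-1)\pi$. For $\alpha>0$, the number $\mu_n$ is the solution of $\mu\tan\mu=\alpha$ in $\big((n-1)\pi,(n-\frac12)\pi\big)$, an interval on which $\mu\tan\mu$ increases.

By the Fourier method, cf. [9, Section 2.2], the final state $Su:=y(\cdot,T)$ has the coefficients

$$\langle Su,v_n\rangle=\beta v_n(1)\int_0^Te^{-\lambda_n(T-t)}u(t)\,dt. \tag{2.1}$$

Since $\sum_{n\ge2}\lambda_n^{-1}<\infty$, the operator $S:L^2(0,T)\to L^2(0,1)$ is bounded. Moreover, $S^*(Su-y_d)=\beta p(1,\cdot)$, where

$$p(1,t)=\sum_{n=1}^\infty v_n(1)\,\langle Su-y_d,v_n\rangle\,e^{-\lambda_n(T-t)} \tag{2.2}$$

is the boundary trace of the adjoint state associated with $u$. It is continuous on $[0,T)$. Whenever its value at $t=T$ occurs, the limit as $t\uparrow T$ is meant.

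We use the standard sufficient optimality condition in the following form.

**Lemma 2.1** *Let $\bar u$ be a control whose adjoint state satisfies $p(1,t)\ne0$ and $\bar u(t)=-\operatorname{sign}p(1,t)$ a.e. in $(0,T)$. Then $\bar u$ is the only optimal control, and the optimal value is positive.*

*Proof.* For each $u$ obeying (1.3), expanding the square gives

$$\tfrac12\|Su-y_d\|^2-\tfrac12\|S\bar u-y_d\|^2\ \ge\ \beta\int_0^Tp(1,t)(u-\bar u)\,dt=\beta\int_0^T|p(1,t)|\,|u-\bar u|\,dt.$$

The last integral is positive unless $u=\bar u$ a.e. Finally, $S\bar u=y_d$ would force $p(1,\cdot)=0$. ∎

## 3 Bang-bang controls with one switching point

### 3.1 The main theorem

For $\tau\in(0,T)$, we write $p(1,t,\tau)$ for the function (2.2) associated with

$$u(t,\tau)=\begin{cases}\ \ 1,&t<\tau,\\-1,&t\ge\tau.\end{cases} \tag{3.1}$$

We look for a value $\tau$ that is itself a root of $p(1,\cdot,\tau)$.

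**Theorem 3.1** *Let $0\le T_1<\tau_1<\tau_2<T_2\le T$. Suppose that, on $D:=(T_1,T_2)\times[\tau_1,\tau_2]$, the function $p(1,\cdot,\cdot)$ is continuous and strictly increasing in each variable, and that*

$$p(1,T_1,\tau_2)<0<p(1,T_2,\tau_1), \tag{3.2}$$

$$p(1,\tau_1,\tau_1)<0<p(1,\tau_2,\tau_2). \tag{3.3}$$

*Then, for each $\tau\in[\tau_1,\tau_2]$, the function $p(1,\cdot,\tau)$ has exactly one root $t(\tau)$ in $(T_1,T_2)$. For $\tau\in(\tau_1,\tau_2)$ it satisfies $t(\tau_2)<t(\tau)<t(\tau_1)$. The equation $t(\tau)=\tau$ has exactly one solution in $(\tau_1,\tau_2)$.*

In [3], the same four sign conditions are imposed, and $p(1,\cdot,\cdot)$ is required to be continuously differentiable on $D$ with positive partial derivatives. This implies our assumptions.

*Proof.* By (3.2) and continuity in $t$, there are $a,b\in(T_1,T_2)$ with $p(1,a,\tau_2)<0<p(1,b,\tau_1)$. Monotonicity in $\tau$ gives $p(1,a,\tau)<0<p(1,b,\tau)$ for all $\tau\in[\tau_1,\tau_2]$. Hence the continuous, strictly increasing function $p(1,\cdot,\tau)$ has exactly one root $t(\tau)$ in $(T_1,T_2)$. If $\tau<\tau'$, then $p(1,t(\tau),\tau')>0$, and so $t(\tau')<t(\tau)$.

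Now $t(\tau)=\tau$ is equivalent to $p(1,\tau,\tau)=0$. The function $\tau\mapsto p(1,\tau,\tau)$ is continuous and strictly increasing. By (3.3), it has exactly one zero in $(\tau_1,\tau_2)$. ∎

Apart from continuity in $t$, the proof uses no property of the heat equation or of the boundary condition.

It also shows what is needed in an example. Continuity and (3.3) alone give a point $\bar\tau\in(\tau_1,\tau_2)$ with $p(1,\bar\tau,\bar\tau)=0$. To apply Lemma 2.1 to $u(\cdot,\bar\tau)$, we then have to show

$$(t-\bar\tau)\,p(1,t,\bar\tau)>0\qquad\text{for all }t\in[0,T]\setminus\{\bar\tau\}. \tag{3.4}$$

This will follow from monotonicity in the Neumann example and from concavity in the Robin example. Condition (3.2) need not be checked in either.

### 3.2 Fourier coefficients for the target of Schittkowski

From now on, $\beta=1$ and $y_d(x)=(1-x^2)/2$. Let $\lambda_n>0$. From (2.1) we obtain

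$$\lambda_n\langle Su(\cdot,\tau),v_n\rangle=v_n(1)\big(2e^{-\lambda_n(T-\tau)}-e^{-\lambda_nT}-1\big),$$

while two integrations by parts give

$$\lambda_n\langle y_d,v_n\rangle=-v_n(1)+\int_0^1v_n\,dx=v_n(1)\Big(\frac{\alpha}{\lambda_n}-1\Big).$$

Therefore $p(1,t,\tau)=\sum_{n\ge1}a_n(\tau)e^{-\lambda_n(T-t)}$, where

$$a_n(\tau)=\frac{v_n(1)^2}{\lambda_n}\Big(2e^{-\lambda_n(T-\tau)}-e^{-\lambda_nT}-\frac{\alpha}{\lambda_n}\Big)\qquad\text{if }\lambda_n>0. \tag{3.5}$$

For $\alpha=0$, the constant mode has the coefficient $a_1(\tau)=2\tau-T-\frac13$.

Each $a_n$ is increasing in $\tau$. Since $a_n(\tau)=O(n^{-2})$ uniformly in $\tau$, the series converges uniformly on $[0,T]^2$, and its sum is continuous there.

### 3.3 Neumann boundary control

**Example 1** *Take $\alpha=0$, $\beta=1$, $T=1$ and $y_d(x)=(1-x^2)/2$.*

We put $\tau_1=0.66$ and $\tau_2=0.6665$. By (3.5),

$$p(1,t,\tau)=2\tau-\frac43+\sum_{k=1}^\infty\frac{2}{k^2\pi^2}\Big(2e^{-k^2\pi^2(1-\tau)}-e^{-k^2\pi^2}\Big)e^{-k^2\pi^2(1-t)}.$$

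All terms of the sum are positive and strictly increasing in $t$.

**Verification of (3.3).** Using $\sum k^{-2}=\pi^2/6$, we find

$$p(1,\tau_1,\tau_1)\le-\frac1{75}+\frac23e^{-0.68\pi^2}<-\frac1{75}+e^{-6}<0.$$

At $\tau_2$ we keep only the term $k=1$. Since $0.667\pi^2<7$ and $1.3335\pi^2>13$,

$$p(1,\tau_2,\tau_2)>-\frac1{3000}+\frac15\big(2e^{-7}-e^{-13}\big)>-\frac1{3000}+3.6\cdot10^{-4}>0.$$

Thus $p(1,\bar\tau,\bar\tau)=0$ for some $\bar\tau\in(\tau_1,\tau_2)$, and strict monotonicity in $t$ gives (3.4). Lemma 2.1 now yields the following result.

**Theorem 3.2** *Example 1 has a unique optimal control. It is of the form (3.1), with switching point $\bar\tau\in(0.66,\,0.6665)$. The target is not reachable under (1.3).*

### 3.4 Robin boundary control

**Example 2** *Take $\alpha=\beta=1$, $T=1.58$ and $y_d(x)=(1-x^2)/2$.*

We put $\tau_1=1.329$ and $\tau_2=1.3294$.

#### 3.4.1 Signs and sizes of the coefficients

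From $\tan\mu_n=1/\mu_n$ we get

$$\frac1{v_n(1)^2}=\frac1{\cos^2\mu_n}\Big(\frac12+\frac{\sin2\mu_n}{4\mu_n}\Big)=\frac{1+\tan^2\mu_n}{2}+\frac{\tan\mu_n}{2\mu_n}=\frac12+\frac1{\lambda_n}.$$

Hence (3.5) becomes

$$a_n(\tau)=\frac{2}{2+\lambda_n}\Big(2e^{-\lambda_n(T-\tau)}-e^{-\lambda_nT}-\frac1{\lambda_n}\Big). \tag{3.6}$$

It is convenient to work with $A_n:=10^4a_n$.

Table 1 contains the numerical values we need. At the four endpoints in its first row, $\mu\tan\mu-1$ takes the rounded values $-1.1\cdot10^{-5}$, $2.0\cdot10^{-5}$, $-2.5\cdot10^{-3}$ and $1.5\cdot10^{-3}$. This encloses $\mu_1,\mu_2$ and hence $\lambda_1,\lambda_2$. The other quantities decrease with $\lambda_n$. They are enclosed by inserting the bounds for $\lambda_n$ and rounding outward.

| | $n=1$ | $n=2$ |
|---|---|---|
| $\mu_n$ | $(0.86033,\ 0.86034)$ | $(3.425,\ 3.426)$ |
| $\lambda_n$ | $(0.74016,\ 0.74019)$ | $(11.73,\ 11.74)$ |
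| $2/(2+\lambda_n)$ | $(0.729,\ 0.730)$ | $(0.145,\ 0.146)$ |
| $2e^{-\lambda_n(T-\tau_1)}$ | $(1.66089,\ 1.66092)$ | $(0.1050,\ 0.1053)$ |
| $2e^{-\lambda_n(T-\tau_2)}$ | $(1.66139,\ 1.66141)$ | $(0.1055,\ 0.1058)$ |
| $e^{-\lambda_nT}+1/\lambda_n$ | $(1.66152,\ 1.66160)$ | $(0.0851,\ 0.0853)$ |

Table 1: Enclosures for the first two modes.

**Lemma 3.3** *In Example 2, we have $A_1(\tau_1)<-4$ and $A_1(\tau_2)>-1.6$. For all $\tau\in[\tau_1,\tau_2]$,*

$$A_n(\tau)<0\ \ (n\ne2),\qquad A_1(\tau)>-6,\qquad 28<A_2(\tau)<31,\qquad\sum_{n\ge3}A_n(\tau)>-17.$$

*Proof.* Inserting Table 1 in (3.6) gives

$$-6<A_1(\tau_1)<-4,\qquad-1.6<A_1(\tau_2)<0,\qquad A_2(\tau_1)>28,\qquad A_2(\tau_2)<31.$$

As $A_1$ and $A_2$ increase, this settles the first two modes.

Let $n\ge3$. Then $\lambda_n>(n-1)^2\pi^2>36$. Since $T-\tau>\frac14$ and $\lambda e^{-\lambda/4}$ decreases for $\lambda\ge4$,

$$0<2e^{-\lambda_n(T-\tau)}-e^{-\lambda_nT}<2e^{-\lambda_n/4}<\frac{72e^{-9}}{\lambda_n}<\frac1{\lambda_n}.$$

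Thus $-2\lambda_n^{-2}<a_n(\tau)<0$, and

$$\sum_{n\ge3}|a_n(\tau)|<\frac2{\pi^4}\sum_{k\ge2}\frac1{k^4}=\frac1{45}-\frac2{\pi^4}<17\cdot10^{-4}.\qquad∎$$

#### 3.4.2 Application of concavity

On $[0,T]\times[\tau_1,\tau_2]$, consider the continuous function

$$F(t,\tau):=10^4e^{\lambda_2(T-t)}p(1,t,\tau)=A_2(\tau)+\sum_{n\ne2}A_n(\tau)\,e^{(\lambda_2-\lambda_n)(T-t)}.$$

It has the same sign as $p(1,t,\tau)$. Its first term does not depend on $t$, and by Lemma 3.3 every other term is a negative multiple of an exponential. Therefore *$F(\cdot,\tau)$ is concave on $[0,T]$.*

**Theorem 3.4** *Example 2 has a unique optimal control. It is of the form (3.1), with switching point $\bar\tau\in(1.329,\,1.3294)$. The target is not reachable under (1.3).*

*Proof.* Taking quotients within the fourth and fifth rows of Table 1, we see that

$$e^{(\lambda_2-\lambda_1)(T-\tau_1)}>15,\qquad e^{(\lambda_2-\lambda_1)(T-\tau_2)}<16.$$

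Moreover, $(\lambda_n-\lambda_2)(T-\tau_2)>(36-12)/4=6$ for $n\ge3$. Lemma 3.3 now gives

$$\begin{aligned}
F(\tau_1,\tau_1)&<31-4\cdot15<0,\\
F(\tau_2,\tau_2)&>28-1.6\cdot16-17e^{-6}>0,\\
F(T,\tau)&>28-6-17>0\qquad\text{for all }\tau\in[\tau_1,\tau_2].
\end{aligned}$$

The first two inequalities are (3.3), so $F(\bar\tau,\bar\tau)=0$ for some $\bar\tau\in(\tau_1,\tau_2)$. The difference quotients of the concave function $F(\cdot,\bar\tau)$ at $\bar\tau$ are non-increasing. With the third inequality, this yields

$$\frac{F(t,\bar\tau)}{t-\bar\tau}\ \ge\ \frac{F(T,\bar\tau)}{T-\bar\tau}\ >\ 0\qquad\text{for all }t\in[0,T]\setminus\{\bar\tau\}.$$

Hence (3.4) holds, and all assertions follow from Lemma 2.1. ∎
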